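\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{The Exact Limit of Fair Robustness for Three Classes\\ via a Three-Set Isoperimetric Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarially trained classifiers protect some classes better than others, and mixup, reweighting and class-dependent budgets have been proposed as remedies. We ask how much robustness any method can give to all classes at once. For inputs generated from a sphere, the two-class answer is the isoperimetric inequality of L\'evy and Schmidt. In this paper, we prove the sharp inequality for three sets. In every dimension $n\ge2$, and for every triple of distances that forms a spherical triangle, we determine all possible measures of three subsets of $\Sn$ that keep these distances from each other. The extremal sets are cells of a multiplicatively weighted Voronoi diagram with margins. This gives a formula for the best worst-class robust accuracy over all labelings and classifiers, with arbitrary priors and class-dependent budgets. It also gives a Brunn--Minkowski type inequality for two separated bodies in $\R^n$. The double bubble inequality on $\Sn$ is the limiting case of vanishing distances.
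\end{abstract}

\section{Introduction}
Small perturbations of an input can change the prediction of an accurate classifier, and adversarial training \cite{madry} is the usual defense. Its benefit is uneven: robust accuracy can differ widely between classes \cite{xu,ma}. This is known as the \textit{fair robustness} problem. Proposed remedies give each class its own weight or its own perturbation budget \cite{xu,lee}. Zhong and Tandon \cite{zhong} propose mixing samples of the same class, and analyze this method for two Gaussian classes and linear classifiers.

To judge such methods, one needs to know which class-wise robust accuracies are possible at all. Optimal robust classifiers have been derived for particular Gaussian mixtures \cite{bhagoji,dobriban}. Limits that hold for every labeling and every classifier come from concentration of measure \cite{gilmer,fawzi,shafahi,mahloujifar}. The points that are robustly assigned to different classes form sets that are far apart, and such sets cannot all be large. These arguments use isoperimetric inequalities that compare a set with its complement. They are sharp for two classes, but they do not account for the junction where three classes meet.

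The underlying geometric question is how large several subsets of a sphere can be if they keep prescribed distances. For equal distances, it asks for Gromov's separation distance of the sphere \cite[Ch.~$3\frac12$]{gromov}. Eigenvalue methods give estimates \cite{cgy,gozlan}. Sharp results are known for the infinitesimal version, in which one minimizes the interface area of a partition. They include the double bubble theorem \cite{hmrr}, its weighted form \cite{lawlor}, the theorems of Milman and Neeman \cite{mn1,mn2}, the recent proofs of Sullivan's multi-bubble conjecture \cite{wang,crit1,crit2}, and an extension to manifolds \cite{levygromov}. For two sets, the area inequality can be integrated to obtain the inequality at a positive distance. For three sets this is not possible in the same way, because separated sets and their neighborhoods do not form partitions. To our knowledge, the sharp inequality on $\Sn$ at positive distances was not known for three sets.

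\textbf{Main Contributions}
We solve the three-set problem on $\Sn$ for all $n\ge2$, all measures, and all distances that form a spherical triangle (Theorem~\ref{thm:main}). We deduce the exact limit on class-wise robust accuracy for three classes, and a formula for the best worst-class accuracy (Theorem~\ref{thm:fair}). We also obtain the Euclidean form of the inequality (Corollary~\ref{cor:euclid}) and recover the spherical double bubble inequality (Corollary~\ref{cor:bubble}). The proof uses no multi-bubble theorem and no regularity theory for minimizing clusters.

\section{Preliminaries and Problem Statement}
Throughout, $n\ge2$. The unit sphere $\Sn\subset\R^{n+1}$ carries the geodesic distance $d$ and the uniform probability measure $\sigma$. We write $|\cdot|$ for the Euclidean norm. The indices $i,j,k$ range over $\{1,2,3\}$.

\begin{definition}\label{def:data} (Data Distribution)
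The input space $\mathcal X$ is either $\Sn$ or $\R^p$ with any norm, such as $\ell_\infty$. The input is $G(U)$, where $U\sim\sigma$ and $G:\Sn\to\mathcal X$ is $L$-Lipschitz. The label $Y\in\{1,2,3\}$ has an arbitrary joint law with $U$, with priors $\pi_i=\PP(Y=i)>0$.
\end{definition}

\noindent\textbf{Class-wise Robust Accuracy} Class $i$ has a perturbation budget $\epsilon_i>0$. For a Borel classifier $f$, let $\mathcal R_i(f)$ be the set of $x\in\mathcal X$ such that $f=i$ on the closed ball of radius $\epsilon_i$ around $x$. We define
\[
\acc_i(f)=\PP\big(G(U)\in\mathcal R_i(f)\mid Y=i\big),\qquad
\Delta_{\rm adv}(f)=\max_{i,j}|\acc_i(f)-\acc_j(f)|.
\]
Thus $1-\acc_i(f)$ is the class-wise adversarial risk.

\begin{definition} (Separated Sets)
Let $r=(r_{12},r_{13},r_{23})$, with $r_{ji}=r_{ij}$. A triple $A=(A_1,A_2,A_3)$ of measurable sets is \emph{$r$-separated} if every point of $A_i$ is at distance at least $r_{ij}$ from every point of $A_j$, for all $i\ne j$. We write $\sigma(A)=(\sigma(A_i))_i$.
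\end{definition}

Let $V(\theta)=\int_0^\theta\sin^{n-1}\big/\int_0^\pi\sin^{n-1}$ be the measure of a cap of radius $\theta$, with $V(\theta)=1$ for $\theta\ge\pi$.

\begin{proposition}\label{prop:levy} \cite{ledoux} (L\'evy--Schmidt)
If $\sigma(A)\ge V(\theta)>0$ and $s>0$, then the open $s$-neighborhood of $A$ has measure at least $V(\theta+s)$.
\end{proposition}
Proposition~\ref{prop:levy} shows that the largest two sets at a given distance are opposite caps.

\vspace{5pt}
\noindent\textbf{Problem Statement} Our goal is to find all measure vectors of $r$-separated triples, and from them the largest robust accuracy that three classes can have simultaneously.

\section{Main Results and Discussion}
We first describe the extremal sets and state the inequality (Theorem~\ref{thm:main}). We then apply it to fair robustness (Theorem~\ref{thm:fair}) and give two geometric consequences.

Fix distinct points $e_1,e_2,e_3\in\Sn$ and let $r_{ij}=d(e_i,e_j)$. For weights $\kappa\in(0,\infty)^3$, define
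\begin{equation}\label{eq:D}
D_i(\kappa)=\Big\{x:\ \kappa_i|x-e_i|^2\le\kappa_j\big(|x-e_j|^2-|e_i-e_j|^2\big)\ \text{ for all }j\ne i\Big\}.
\end{equation}
This is a weighted nearest-prototype rule with a margin. Each $D_i(\kappa)\subset\Sn$ is an intersection of two caps whose boundaries pass through $e_i$. Let $(X_1,X_2,X_3)$ be centered jointly Gaussian variables with unit variances and $\E X_iX_j=\cos r_{ij}$. Put $m=\E(X_1)_+^{n-1}$ and
\begin{equation}\label{eq:Psi}
\Psi_i(\kappa,r)=\frac1m\,\E\Big[(X_i)_+^{n-1}\,\one\{\kappa_iX_i\le\kappa_jX_j\text{ for all }j\}\Big].
\end{equation}

\begin{theorem}\label{thm:main} (Three-Set Isoperimetric Inequality)
For every $\kappa$, the triple $D(\kappa)$ is $r$-separated and $\sigma(D_i(\kappa))=\Psi_i(\kappa,r)$. Conversely, if $A_1,A_2,A_3\subset\Sn$ are $r$-separated and have positive measure, then there is $\kappa\in(0,\infty)^3$ such that
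\[
\sigma(A_i)\le\Psi_i(\kappa,r)\qquad\text{for }i=1,2,3.
\]
\end{theorem}
The proof of Theorem~\ref{thm:main} is given in Appendices~\ref{app:main} and~\ref{app:pert}.

\begin{remark}
The proof takes a worst counterexample, over both the sets and the triangle, and improves it. Blurring a set with small isotropic noise preserves its measure. We replace this noise by random parallel displacements of the two faces of each set, correlated according to the angles of the triangle $e_1e_2e_3$. Separation forces the corners of the sets to be at least as sharp as those of \eqref{eq:D}. Hence, by Slepian's comparison \cite{slepian}, the replacement loses no measure to second order. A maximum principle then pushes the counterexample to a degenerate triangle, where Proposition~\ref{prop:levy} applies. Two ideas come from the bubble literature: Milman and Neeman \cite{mn1,mn2} combine parallel displacements of faces with a maximum principle, and Lawlor \cite{lawlor} varies the weights together with the competitor.
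\end{remark}

We now return to classification. Let $r_{ij}=(\epsilon_i+\epsilon_j)/L$. If $\epsilon_1+\epsilon_2+\epsilon_3<\pi L$, these numbers are the sides of a spherical triangle.

\begin{theorem}\label{thm:fair} (Limit of Fair Robustness)
Suppose that $\epsilon_1+\epsilon_2+\epsilon_3<\pi L$. For every distribution in Definition~\ref{def:data} and every classifier $f$ with positive class-wise robust accuracies, there is $\kappa$ such that
\begin{equation}\label{eq:region}
\pi_i\,\acc_i(f)\le\Psi_i(\kappa,r)\qquad\text{for }i=1,2,3.
\end{equation}
Consequently, every classifier satisfies
\begin{equation}\label{eq:fair}
\min_i\acc_i(f)\le a^*:=\max_{\kappa}\frac{\E\big(\min_i\kappa_iX_i\big)_+^{n-1}}{m\sum_i\pi_i\kappa_i^{n-1}}.
\end{equation}
Both bounds are sharp when $G$ is the identity of $\Sn$ and $L=1$. Namely, if $a\in[0,1]^3$ and $\pi_ia_i\le\Psi_i(\kappa,r)$ for all $i$, then some labeling with priors $\pi$ and some classifier have $\acc_i(f)\ge a_i$ for all $i$. The value $a^*$ is attained, and every classifier that attains it has $\Delta_{\rm adv}(f)=0$.
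\end{theorem}
We give the proof in Appendix~\ref{app:fair}.

\begin{remark}
Theorem~\ref{thm:fair} applies to every classifier, so it bounds what mixup, reweighting or any other training method can achieve. For equal priors and a common budget $\epsilon<\pi L/3$, the maximum in \eqref{eq:fair} is at $\kappa=\one$. Indeed, the index with the largest $\kappa_i$ has $\Psi_i(\kappa,r)\le\Psi_i(\one,r)$. Therefore
\[
a^*=\frac{\E(\min_iX_i)_+^{n-1}}{\E(X_1)_+^{n-1}},\qquad \E X_iX_j=\cos(2\epsilon/L)\quad(i\ne j).
\]
On the sphere this value is attained by three congruent lunes, that is, by a linear classifier whose weight vectors are $120^\circ$ apart.
\end{remark}

\begin{remark}
Fairness has a cost even when priors and budgets are equal. By \eqref{eq:Psi},
\[
\sum_i\Psi_i(\kappa,r)\ge\frac1m\E\min_i(X_i)_+^{n-1}=a^*,
\]
and the inequality is strict unless the $\kappa_i$ are equal. The left side is the average robust accuracy at the point $\kappa$ of the frontier \eqref{eq:region}, which is attainable for all $\kappa$ near $\one$. Thus the fair point has the lowest average robust accuracy on the frontier. The labeling is allowed to vary in this comparison.
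\end{remark}

Formula \eqref{eq:D} also makes sense in $\R^n$, where it solves the Euclidean problem.

\begin{corollary}\label{cor:euclid} (Two Separated Bodies)
Let $e_1,e_2,e_3\in\R^n$ be distinct, let $r_{ij}=|e_i-e_j|$, and let $B$ be the open unit ball. Suppose that $A_1,A_2\subset\R^n$ are bounded, have positive volume, and are at distance at least $r_{12}$. Then there are $\kappa_1,\kappa_2>\kappa_3=1$ such that the sets \eqref{eq:D} in $\R^n$ are $r$-separated and
\[
\mathrm{vol}(A_1)\le\mathrm{vol}(D_1),\qquad \mathrm{vol}(A_2)\le\mathrm{vol}(D_2),\qquad
\mathrm{vol}\big((A_1+r_{13}B)\cup(A_2+r_{23}B)\big)\ge\mathrm{vol}(\R^n\setminus D_3).
\]
\end{corollary}

Letting the distances tend to zero recovers a known theorem \cite{mn2}. A \emph{standard double bubble} on $\Sn$ is the partition according to the largest of three functions $\ip{x}{\gamma_i}-k_i$, where $|\gamma_i-\gamma_j|^2=1+(k_i-k_j)^2$ for $i\neq j$.

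\begin{corollary}\label{cor:bubble} (Double Bubble Inequality)
Partition $\Sn$ into three sets of positive measure, each a finite union of geodesic simplices. Then the total interface area is at least that of a standard double bubble with the same measures.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}
We have extended the L\'evy--Schmidt inequality from two sets to three, and used it to find the exact limit of fair robustness for three classes. The limit is taken over all labelings, so a particular labeling may allow less. We have not classified the cases of equality, and we have not settled the case of four or more classes. The construction \eqref{eq:D} and the formula \eqref{eq:Psi} remain valid for any number of points, and we conjecture that they remain extremal. The main obstacle to our proof is that four linearly dependent points need not lie on a great circle, so the degenerate case no longer follows from Proposition~\ref{prop:levy}.

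\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We write $N=n-1$, $c_i=\kappa_ie_i$ and $\lambda_i=\kappa_i^N$. We realize $X_i$ as $\ip{e_i}{Z}$, where $Z$ is a standard Gaussian vector.

\subsection{The extremal sets}
On the sphere, \eqref{eq:D} reads $\ip{x-e_i}{c_i-c_j}\ge0$ for $j\neq i$. Let $v=(c_j-c_i)/|c_j-c_i|$. Points $x\in D_i$ and $x'\in D_j$ satisfy $d(x,v)\ge d(e_i,v)$ and $d(x',v)\le d(e_j,v)$. The point $e_j$ lies on a shortest arc from $e_i$ to $v$, so $d(x,x')\ge d(e_i,v)-d(e_j,v)=r_{ij}$.

To compute the measure, use the stereographic parametrization $x=e_i+2(y-e_i)/(1+|y|^2)$, where $y\in e_i^\perp$. Under $\sigma$, the variable $y$ has density proportional to $(1+|y|^2)^{-n}$. This is the law of $-Z_\perp/R$, where $Z_\perp$ is standard Gaussian in $e_i^\perp$ and $R>0$ is independent with density proportional to $R^Ne^{-R^2/2}$. The condition $x\in D_i$ becomes $\ip{Re_i+Z_\perp}{c_j-c_i}\ge0$ for all $j$. Its probability is \eqref{eq:Psi}.

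\subsection{A dual formulation}
Let $\mathcal T$ be the compact set of distance triples $r$ of three points on a sphere. Let $\mathcal T^\circ$ consist of those for which the points are linearly independent; it is open in $\R^3$. Let $\Lambda$ be the probability simplex in $\R^3$, and set
\[
h(\lambda,r)=\frac1m\E\min_i\lambda_i(X_i)_+^N,\qquad
F(u,r)=\min_{\lambda\in\Lambda}\big[\lambda\cdot u-h(\lambda,r)\big].
\]
Both functions are continuous. The function $h$ is concave and $1$-homogeneous in $\lambda$, and vanishes if some $\lambda_i=0$. The function $F$ is nondecreasing in $u$, and $F(u,r)\le\min_iu_i$. If all $r_{ij}$ and $\lambda_i$ are positive, then $\nabla_\lambda h=\Psi$.

Let $\mathcal U$ be the closure of the set of pairs $(\sigma(A),r)$, where $r\in\mathcal T$ has positive entries and $A$ is $r$-separated. It suffices to prove that
\begin{equation}\label{eq:goal}
F\le0\quad\text{on }\mathcal U.
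\end{equation}
Indeed, suppose that $u$ has positive entries and $F(u,r)\le0$. Then the maximum $R$ of $h(\lambda,r)/(\lambda\cdot u)$ over $\Lambda$ is at least $1$, so it is attained in the interior. At that point $\Psi=Ru\ge u$.

\begin{lemma}\label{lem:deg}
If $(u,r)\in\mathcal U$ and $r\notin\mathcal T^\circ$, then $F(u,r)\le0$.
\end{lemma}
\begin{proof}
We may assume that all $u_i>0$. Take $r^l$-separated triples $A^l$, as in the definition of $\mathcal U$, with $(\sigma(A^l),r^l)\to(u,r)$. Suppose that $\sum_iz_ie_i=0$ for some $z\in\Lambda$. For $x_i\in A^l_i$ we have $|\sum_iz_ix_i|^2\le\sum_{i,j}z_iz_j\cos r^l_{ij}\to0$, where $r^l_{ii}=0$. Hence the diameter of some $A_i^l$ tends to zero, contrary to $u_i>0$.

So the points $e_i$ lie in an open half of a great circle. After relabeling, $r_{13}=r_{12}+r_{23}<\pi$. Multiply $r^l_{12}$ and $r^l_{23}$ by $r^l_{13}/(r^l_{12}+r^l_{23})\le1$. This preserves separation and the limit $r$. By continuity, we may therefore assume that $r_{12},r_{23}>0$ and that $u=\sigma(A)$ for an $r$-separated triple $A$.

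Write $u_1=V(\theta_1)$. The open $r_{12}$-neighborhood of $A_1$ is disjoint from $A_2$. By Proposition~\ref{prop:levy}, its union with $A_2$ has measure at least $V(\theta_1+r_{12})+u_2$. Write this number as $V(\theta_2+r_{12})$, so that $\theta_2>\theta_1$. The union is at distance at least $r_{23}$ from $A_3$. Hence $u_3\le1-V(\theta_2+r_{13})$, and in particular $\theta_2<\pi-r_{13}$.

In polar coordinates in the plane of the $e_i$, we have
\[
(X_1,X_2,X_3)=R\,\big(\sin\theta,\ \sin(\theta+r_{12}),\ \sin(\theta+r_{13})\big).
\]
All three are positive exactly for $\theta\in(0,\pi-r_{13})$, and there $X_1/X_2$ and $X_2/X_3$ increase with $\theta$. Choose $\kappa$ so that $\kappa_1X_1=\kappa_2X_2$ at $\theta_1$ and $\kappa_2X_2=\kappa_3X_3$ at $\theta_2$. Then
\[
\Psi=\big(V(\theta_1),\ V(\theta_2+r_{12})-V(\theta_1+r_{12}),\ 1-V(\theta_2+r_{13})\big)\ge u.
\]
Since $h=\lambda\cdot\Psi$, this gives $F(u,r)\le0$.
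\end{proof}

From now on we suppose, for a contradiction, that $\delta:=\max_{\mathcal U}F>0$. We use the following observation. If $(u,r)\in\mathcal U$ has all $u_i>0$, then there is a closed $r$-separated triple $A$ with $\sigma(A)\ge u$: take Hausdorff limits of closures, under which $\sigma$ is upper semicontinuous.

\begin{lemma}\label{lem:int}
Every maximizer of $F$ on $\mathcal U$ lies in the open set $\mathcal O=\{(u,r):r\in\mathcal T^\circ,\ F(u,r)<\min_iu_i\}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:deg} gives $r\in\mathcal T^\circ$. By homogeneity, $\lambda\cdot(u-\delta\one)\ge h(\lambda,r)$ for all $\lambda\ge0$. Suppose that $u_i=\delta$ for some $i$. Replace all three sets by their $s$-neighborhoods, for small $s>0$. By Proposition~\ref{prop:levy}, this gives $(u',r')\in\mathcal U$ with $r'=r-2s\one$ and $u'\ge u+cs\one$, where $c>0$ does not depend on $s$. We show that $\lambda\cdot(u'-\delta\one)>h(\lambda,r')$ for all $\lambda\in\Lambda$, which contradicts the definition of $\delta$.

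This is clear if $\lambda_{\min}=\min_j\lambda_j$ is zero. Otherwise, differentiating the density of $X$ in $r$ gives $h(\lambda,r')\le h(\lambda,r)+Cs\lambda_{\min}$. So the claim holds if $c\lambda_i>C\lambda_{\min}$. In the remaining case, let $\lambda'$ be $\lambda$ with its $i$th entry doubled. The ratios $\lambda'_i/\lambda'_j$ are bounded above, so $\partial_ih(\lambda',r)\ge c'>0$ by \eqref{eq:Psi}. By concavity,
\[
\lambda\cdot(u-\delta\one)=\lambda'\cdot(u-\delta\one)\ge h(\lambda',r)\ge h(\lambda,r)+c'\lambda_{\min}.
\]
This proves the claim when $Cs<c'$.
\end{proof}

For $r\in\mathcal T^\circ$ and $\lambda>0$, $h$ is the integral of the fixed function $m^{-1}(\min_ix_i)_+^N$ against the Gaussian density with covariance $(\ip{c_i}{c_j})$. Hence $h$ is smooth. For $i\ne j$, the derivative $\partial_i\partial_jh=\partial\Psi_i/\partial\lambda_j$ is the integral of a positive function over $\{0<\kappa_iX_i=\kappa_jX_j<\kappa_kX_k\}$, so it is positive. By homogeneity, the second derivative of $h$ in the direction $(\lambda_iz_i)_i$ equals $-\sum_{i<j}\lambda_i\lambda_j\,\partial_i\partial_jh\,(z_i-z_j)^2$. It is therefore negative in every nonzero direction tangent to $\Lambda$.

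It follows that on $\mathcal O$ the minimizer $\lambda$ in the definition of $F$ is interior, unique and nondegenerate. So $F$ and $\lambda$ are smooth on $\mathcal O$, and
\begin{equation}\label{eq:env}
\nabla_uF=\lambda,\qquad \nabla_rF=-\nabla_rh,\qquad u=\Psi(\kappa,r)+F(u,r)\one .
\end{equation}
Conversely, the concavity of $h$ gives, for all $\kappa$, all $r\in\mathcal T^\circ$ and all $s\in\R$,
\begin{equation}\label{eq:level}
F\big(\Psi(\kappa,r)+s\one,\,r\big)=s.
\end{equation}

\subsection{A random perturbation of the extremal sets}
Fix $r\in\mathcal T^\circ$ and $\kappa$, and regard the $e_i$ as vectors in $\R^3$. Let $\nu_{ij}$ be the unit tangent vector at $e_i$ that points toward $e_j$. For $w\in\R^3$ and $\ell\in(0,\pi)$, put
\[
y_{ij}(w)=\frac{\ip{w}{\nu_{ij}}}{\kappa_i},\qquad
\beta_{ij}(\ell)=\frac{(\kappa_i^{-2}+\kappa_j^{-2})\cos\ell-2\kappa_i^{-1}\kappa_j^{-1}}{2\sin\ell},\qquad
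\beta_{ij}=\beta_{ij}(r_{ij}).
\]
Consider two vectors in $\R^q$ of lengths $\kappa_i,\kappa_j$ at angle $\ell$. Adding $s$ to every entry of their Gram matrix changes the angle by $s\beta_{ij}(\ell)+O(s^2)$. A common translation of length $\sqrt s$, orthogonal to their plane, has exactly this effect. Under common translations within the plane, the angle is a harmonic function. Hence, after adding $tZ$ to both vectors, where $Z\sim\mathcal N(0,I_q)$,
\begin{equation}\label{eq:angle}
\E[\text{angle}]=\ell+(q-2)\beta_{ij}(\ell)\,t^2+O(t^3),
\end{equation}
locally uniformly in $\ell\in(0,\pi)$.

For small $t>0$, let $\E_w$ denote expectation over $w\sim\mathcal N(0,I_3)$ conditioned on $|w|\le t^{-1/4}$. The conditioning changes the expectation of a polynomially bounded function by less than any power of $t$. Define $\kappa(w)$ and $r(w)$ as the lengths and angles associated with the Gram matrix
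\[
\big(\ip{c_i+tw}{c_j+tw}-nt^2\big)_{i,j}.
\]
Write $\lambda(w)$, $\Psi(w)$ and $h(w)$ for the corresponding values, and put $P^0_{ij}=-\lambda_i^{-1}\partial h/\partial r_{ij}$.

\begin{lemma}\label{lem:model}
With errors $O(t^2(1+|w|^2))$, we have $r_{ij}(w)=r_{ij}-t(y_{ij}+y_{ji})$ and $\Psi_i(w)=\Psi_i+t\sum_{j\ne i}P^0_{ij}y_{ij}$. Moreover,
\[
\E_wr_{ij}(w)=r_{ij}-N\beta_{ij}t^2+o(t^2),\qquad \lambda\cdot\E_w\big(\Psi(w)-\Psi\big)=o(t^2).
\]
\end{lemma}
\begin{proof}
To first order, $e_i$ moves by $tw_i/\kappa_i$, where $w_i$ is the projection of $w$ onto $e_i^\perp$. This gives the expansion of $r_{ij}(w)$. By \eqref{eq:angle} with $q=3$, its mean changes by $(1-n)\beta_{ij}t^2+o(t^2)$.

A common translation of the $c_j$ does not change the event $E_i$ that $\ip{c_i}{Z}$ is the smallest of the $\ip{c_j}{Z}$. So the first-order coefficient of $\lambda_i\Psi_i(w)$, with $\lambda_i$ held fixed, is
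\[
\frac Nm\,\E\big[\ip{c_i}{Z}^{N-1}\ip{w_i}{Z}\,\one_{E_i\cap\{X_i>0\}}\big]=\ip{\nabla_{c_i}h}{w_i}=-\sum_{j\ne i}\frac{\partial h}{\partial r_{ij}}\,y_{ij}.
\]

Next, let $W=\min_i\ip{c_i}{Z}$, with $Z$ standard Gaussian in $\R^3$, and let $N>3$ be real for the moment. The Laplacian of $\E W_+^N$ under common translations of the $c_i$ is
\[
N(N-1)\,\E|Z|^2W_+^{N-2}=(N+1)N(N-1)\,\E W_+^{N-2},
\]
where we used polar coordinates. Its derivative under adding $s$ to all entries of the Gram matrix is $\frac12N(N-1)\E W_+^{N-2}$, because this operation adds an independent $\mathcal N(0,s)$ variable to $W$. So the Laplacian is $2(N+1)$ times this derivative. Both quantities are analytic in $N>0$, since all derivatives can be placed on the Gaussian density. The relation therefore holds for $N=n-1$, and it gives $\E_wh(w)=h+o(t^2)$.

Expanding $(|c_i+tw|^2-nt^2)^{N/2}$ gives $\E_w\lambda_i(w)=\lambda_i+o(t^2)$. The first-order term of $\lambda_i(w)$ depends only on $\ip{w}{e_i}$, and that of $\Psi_i(w)$ only on $w_i$, so they are uncorrelated. The last claim now follows from $h(w)=\lambda(w)\cdot\Psi(w)$.
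\end{proof}

\subsection{The maximum principle}
The key step shows that any maximizer can be perturbed at least as well as the sets \eqref{eq:D}. Call a triple of nonempty closed sets \emph{saturated} if $A_i=\{x:d(x,A_j)\ge r_{ij}\text{ for }j\ne i\}$ for each $i$. Replacing $A_1,A_2,A_3$ in turn by these sets enlarges any $r$-separated triple of nonempty sets to a saturated one.

\begin{proposition}\label{prop:pert}
Let $r\in\mathcal T^\circ$, let $A$ be saturated, and let $u=\sigma(A)$. Suppose that $(u,r)$ is a local maximizer on $\mathcal U$ of a function $J$ that is $C^1$ near $(u,r)$, and that $\lambda=\nabla_uJ(u,r)$ has positive entries. Put $\kappa_i=\lambda_i^{1/N}$ and $P_{ij}=\lambda_i^{-1}\partial J/\partial r_{ij}$. Then there is $C$ such that, for small $t$ and $|w|\le t^{-1/4}$, there are $\tilde r(w)$-separated triples $A(w)$, with
\[
\tilde r_{ij}(w)=r_{ij}-t\big(y_{ij}(w)+y_{ji}(w)\big)-N\beta_{ij}t^2-Ct^{5/2},
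\]
whose measures $u(w)=\sigma(A(w))$ satisfy:
\begin{enumerate}
\item[(a)] $|u(w)-u|\le Ct(1+|w|)$;
\item[(b)] $u_i(w)=u_i+t\sum_{j\ne i}P_{ij}y_{ij}(w)+o(t)$ for each fixed $w$;
\item[(c)] $\E_wu_i(w)\ge u_i-o(t^2)$.
\end{enumerate}
\end{proposition}
We prove Proposition~\ref{prop:pert} in Appendix~\ref{app:pert}. Here we use it to prove \eqref{eq:goal}.

By Lemma~\ref{lem:int}, the set of maximizers of $F$ on $\mathcal U$ has a compact neighborhood $\mathcal K\subset\mathcal O$. Below, the positive constants $c_{\mathcal K},C_{\mathcal K}$ depend only on $\mathcal K$ and $n$. Fix a large $M$, and set
\[
J(u,r)=F(u,r)+\vartheta e^{Mr_{12}}.
\]
Take $\vartheta>0$ so small that $\vartheta Me^{M\pi}\le1$ and every maximizer of $J$ on $\mathcal U$ lies in $\mathcal K$ and has $F>0$. Since $J$ is nondecreasing in $u$, some maximizer $(u,r)$ comes from a saturated triple. We apply Proposition~\ref{prop:pert} to it.

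Put $\mu=\vartheta Me^{Mr_{12}}\in(0,1]$. By \eqref{eq:env}, $|P_{ij}-P^0_{ij}|\le C_{\mathcal K}\mu$. We expand $F$ to second order at $(u,r)$, and evaluate the expansion at the two random points
\[
\big(u(w),\tilde r(w)\big)\qquad\text{and}\qquad\big(\Psi(w)+F(u,r)\one,\ r(w)\big).
\]
At the second point, $F$ equals $F(u,r)$ by \eqref{eq:level}. By (c) and Lemma~\ref{lem:model}, the mean of the linear term at the first point is at least its mean at the second, up to $o(t^2)$. By (a), (b), Lemma~\ref{lem:model} and dominated convergence, the means of the quadratic terms differ by at most $C_{\mathcal K}\mu t^2+o(t^2)$. The remainders have mean $O(t^3)$. Therefore
\[
\E_wF\big(u(w),\tilde r(w)\big)\ge F(u,r)-C_{\mathcal K}\mu t^2-o(t^2).
\]
The vectors $\nu_{12}$ and $\nu_{21}$ are linearly independent, so $y_{12}+y_{21}$ has variance at least $2c_{\mathcal K}$. Hence
\[
\E_w\,\vartheta e^{M\tilde r_{12}(w)}\ge\vartheta e^{Mr_{12}}+(c_{\mathcal K}M-C_{\mathcal K})\mu t^2-o(t^2).
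\]
If $M>2C_{\mathcal K}/c_{\mathcal K}$, adding these inequalities gives $\E_wJ(u(w),\tilde r(w))>J(u,r)$ for small $t$. This contradicts the maximality of $(u,r)$, and proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of Proposition \ref{prop:pert}}\label{app:pert}
In this appendix, the positive constants $c,C$ may depend on $n,r,A,J$, but not on $t,w,x$. Fix $\rho>0$ with $4\rho\le r_{ij}\le\pi-4\rho$ for all $i\ne j$. Let $d_i(x)=d(x,A_i)$. Let $s_i$ be the signed distance to $\partial A_i$, positive inside $A_i$. It is $1$-Lipschitz, and separation gives
\begin{equation}\label{eq:sd}
s_i(x)+s_j(x')\le d(x,x')-r_{ij}\qquad\text{for all }x,x'.
\end{equation}

\subsection{Moving the two faces separately}
We need a notion of depth behind the face of $A_i$ that borders $A_j$, which remains useful near corners. For $i\ne j$, define the continuous function
\begin{equation}\label{eq:a}
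a_{ij}(x)=\min_{\xi}\ \max\Big\{\rho-d_i(\exp_x\rho\xi),\ \tfrac18d_j(\exp_xr_{ij}\xi)-2d_i(x)\Big\},
\end{equation}
where $\xi$ ranges over unit tangent vectors at $x$.

\begin{lemma}\label{lem:depth}
We have $a_{ij}\ge\min\{s_i,\rho\}$ everywhere, and $a_{ij}\ge(d_j-r_{ij})/8\ge s_i/8$ on $A_i$. If $d_i(x)\le\rho$, then $a_{ij}(x)\le d_j(x)-r_{ij}$. If also $d_j(x')\le\rho$, then
\begin{equation}\label{eq:pair}
a_{ij}(x)+a_{ji}(x')\le d(x,x')-r_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
The two lower bounds come from the two terms in \eqref{eq:a}, the triangle inequality and \eqref{eq:sd}. For the upper bound, let $\xi$ point to a nearest point of $A_j$, and let $q=d_j(x)-r_{ij}\ge-d_i(x)$. The point $\exp_x\rho\xi$ is within $d_j(x)-\rho$ of $A_j$, so the first term is at most $q$. The second term is at most $|q|/8-2d_i(x)\le q$.

For \eqref{eq:pair}, let $\ell=d(x,x')\ge2\rho$. Let $\xi,\xi'$ be the directions, at $x$ and at $x'$, of a shortest arc toward the other point. Put
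\[
v=\rho-d_i(\exp_x\rho\xi),\qquad v'=\rho-d_j(\exp_{x'}\rho\xi'),\qquad \Gamma=\ell-r_{ij}-v-v'.
\]
Separation gives $\Gamma\ge0$. Since $v\ge-d_i(x)$, the number $z=v+2d_i(x)$ is at least $\max\{|v|,d_i(x)\}$. Define $z'$ in the same way, and let $H=\max\{\Gamma,z,z'\}$. Then
\[
d_j(\exp_xr_{ij}\xi)\le|\ell-r_{ij}|+d_j(x')\le\Gamma+z+2z'\le4H,
\]
so $a_{ij}(x)\le v+(H/2-z)_+$. We also have
\[
a_{ij}(x)\le d_j(x)-r_{ij}\le(\ell-\rho)+(\rho-v')-r_{ij}=v+\Gamma.
\]
The symmetric bounds hold for $a_{ji}(x')$. If $H=\Gamma$, use the first bound at both points. If $H=z$, use the first bound at $x$ and the second at $x'$. The case $H=z'$ is symmetric. In each case the sum is at most $v+v'+\Gamma=\ell-r_{ij}$.
\end{proof}

\subsection{The boundary layer}
We use standard facts on sets of finite perimeter, the area formula, and Alexandrov's theorem that a semiconvex function has a second-order expansion almost everywhere \cite{eg,maggi}. Perimeter is normalized by the volume of $\Sn$. Put
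\[
\mathrm{in}_i(s)=\sigma(0\le s_i<s),\qquad \mathrm{out}_i(s)=\sigma(-s\le s_i<0).
\]
The function $\varphi=\min_{j\ne i}(d_j-r_{ij})$ equals $s_i$ on $A_i$, by saturation. On $\{d_i<2\rho\}$ it is a minimum of distance functions to points at distance at least $2\rho$. Hence, on that set, $|\nabla\varphi|=1$ almost everywhere and $\Delta\varphi\le C$ in the sense of distributions. In particular, $\partial A_i=\{\varphi=0\}$ is a null set, and both layer volumes tend to zero with $s$.

The sets $\{s_i\ge-s\}$ are $(r-2s\one)$-separated, and the sets $\{s_i\ge s\}$ are $(r+2s\one)$-separated. Applying the maximality of $J$ to both triples gives
\begin{equation}\label{eq:inout}
\lambda\cdot\mathrm{out}(s)=O(s),\qquad \lambda\cdot\mathrm{out}(s)\le(1+o(1))\,\lambda\cdot\mathrm{in}(s)+o(s).
\end{equation}
By the first bound and the lower semicontinuity of total variation, $A_i$ has finite perimeter. Let $\omega_i$ be its perimeter measure, with total mass $\|\omega_i\|$.

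Let $\varphi'$ be a mollification of $\varphi$ by a radial kernel of small support. Then $|\nabla\varphi'|\le1$, and $\Delta\varphi'\le C$ on $A_i$. Apply the Gauss--Green formula on $A_i$ to the field $\min\{1,(1-\varphi/s)_+\}\nabla\varphi'$, and let $\varphi'\to\varphi$. This gives
\begin{equation}\label{eq:in}
\mathrm{in}_i(s)/s\le\|\omega_i\|+C\,\mathrm{in}_i(s).
\end{equation}

Every $p\in\partial A_i$ has a \emph{contact}, that is, a point of some $A_j$ at distance exactly $r_{ij}$. The open ball of that radius around the contact misses $A_i$. Two different contacts lie in different directions from $p$, because $|r_{ij}-r_{ik}|<r_{jk}$. They force the upper density of $A_i$ at $p$ to be less than $1/2$. Since $\omega_i$ is concentrated on points of density $1/2$, the contact is unique at $\omega_i$-almost every $p$.

Near such a point, $\nabla\varphi$ is close to a fixed unit vector. So in local coordinates $A_i$ is the epigraph of a Lipschitz function, and the exterior balls make this function semiconvex. By Alexandrov's theorem, $\omega_i$-almost every $p$ is \emph{regular} in the following sense. It has a unique contact, and in normal coordinates $(\xi,\zeta)$ at $p$, with $\zeta$ along the inner normal $\mathbf n(p)$,
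\begin{equation}\label{eq:alex}
s_i(\xi,\zeta)=\zeta-Q(\xi)+o(|\xi|^2+\zeta^2)
\end{equation}
for a quadratic form $Q$. We say that $p$ has \emph{type} $j$ if its contact is in $A_j$. Write $p_s=\exp_p(s\,\mathbf n(p))$. If $p$ is regular of type $j$ and $k$ is the third index, then Lemma~\ref{lem:depth} gives, for small $|s|$,
\begin{equation}\label{eq:reg}
s_i(p_s)=a_{ij}(p_s)=s,\qquad a_{ik}(p_s)\ge c(p)>0.
\end{equation}

\begin{lemma}\label{lem:layer}
We have $\sigma(|s_i|\le s)\le Cs$ for all $s>0$. Suppose that $|\psi_t|\le Ce^{-c|s_i|/t}$ on $\Sn$, and that $\psi_t(p_{t\zeta})\to\psi(p,\zeta)$ as $t\to0$ for almost every $(p,\zeta)$. Then
\[
\frac1t\int\psi_t\,d\sigma\to\iint\psi(p,\zeta)\,d\zeta\,d\omega_i(p).
\]
\end{lemma}
\begin{proof}
Let $E_l$ be the set of regular points with interior and exterior tangent balls of radius $1/l$. By \eqref{eq:alex}, these sets increase to a set of full $\omega_i$-measure. Interior balls are disjoint from exterior balls, which implies that $\mathbf n$ is Lipschitz on $E_l$. For fixed $R$ and small $t$, the map $(p,\zeta)\mapsto p_{t\zeta}$ is injective on $E_l\times[-R,R]$. It satisfies $s_i(p_{t\zeta})=t\zeta$ and has Jacobian $t(1+O(t))$.

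The area formula now shows that the lower limits of $\mathrm{in}_i(s)/s$ and $\mathrm{out}_i(s)/s$ are at least $\|\omega_i\|$. By \eqref{eq:inout} and \eqref{eq:in}, both converge to $\|\omega_i\|$, for each $i$. This proves the first claim.

On the image of $E_l\times[-R,R]$, the second claim follows by dominated convergence. The rest of $\{|s_i|\le Rt\}$ has measure $2Rt(\|\omega_i\|-\omega_i(E_l))+o(t)$. By the first claim, the set $\{|s_i|>Rt\}$ contributes at most $Cte^{-cR/2}$ to the integral. Let $t\to0$, then $l\to\infty$, and then $R\to\infty$.
\end{proof}

We can now identify $P_{ij}$. For arbitrary real numbers $z_{ij}$, $i\ne j$, consider the sets
\[
\big\{x:\ d_i(x)\le t\|z\|_\infty,\ \ a_{ij}(x)\ge-tz_{ij}\text{ for }j\ne i\big\}.
\]
By \eqref{eq:pair}, they keep the distances $r_{ij}-t(z_{ij}+z_{ji})$. By Lemmas~\ref{lem:depth} and~\ref{lem:layer} and by \eqref{eq:reg}, their measures are $u_i+t\sum_jz_{ij}\,\omega_i(\text{type }j)+o(t)$. The first variation of $J$ is nonpositive for both $z$ and $-z$. Hence
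\begin{equation}\label{eq:P}
\omega_i(\text{type }j)=P_{ij}.
\end{equation}

\subsection{A Gaussian comparison}
Let $\Theta_i$ be the distribution function of two standard jointly Gaussian variables with correlation $\varrho_i=\ip{\nu_{ij}}{\nu_{ik}}\in(-1,1)$. From now on, $Z\sim\mathcal N(0,I_{n+1})$. The next lemma is a stable form of Slepian's inequality for two variables.

\begin{lemma}\label{lem:slep}
Let $\alpha\in\R^2$, $\alpha_*=\min\{\alpha_1,\alpha_2\}$ and $0\le\eta\le1$. Let $\xi_1,\xi_2$ be unit vectors with $\ip{\xi_1}{\xi_2}\le\varrho_i+\eta(1+|\alpha_1|+|\alpha_2|)$. Then
\[
\PP\big(\ip{Z}{\xi_l}\le\alpha_l+\eta(1+|Z|^2)\text{ for }l=1,2\big)\le\Theta_i(\alpha)+C\eta e^{-c|\alpha_*|}.
\]
\end{lemma}
\begin{proof}
Suppose that the event holds but $\ip{Z}{\xi_l}>\alpha_l$ for some $l$. Then $|\alpha_*|\le2(1+|Z|^2)$. Within the shell $q-1\le|Z|<q$, such $Z$ lie in two slabs of width $\eta(1+q^2)$, and have probability at most $C\eta q^{n+2}e^{-(q-1)^2/2}$. We sum over the positive integers $q$ with $2(1+q^2)\ge|\alpha_*|$. This shows that removing the term $\eta(1+|Z|^2)$ costs at most $C\eta e^{-c|\alpha_*|}$.

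The derivative of the bivariate normal distribution function in its correlation $\varrho$ is the bivariate density. This density is nonnegative and at most $(1-\varrho^2)^{-1/2}e^{-|\alpha|^2/4}$. So changing the correlation from $\ip{\xi_1}{\xi_2}$ to $\varrho_i$ costs at most $C\eta(1+|\alpha|)e^{-|\alpha|^2/4}$.
\end{proof}

\subsection{Construction of the sets}
Let $\tau=\tau_i=t/\kappa_i$, and define
\[
x^{i}_Z=\frac{\kappa_ix+tZ}{|\kappa_ix+tZ|},\qquad \chi_i(x)=\PP(x^i_Z\in A_i),\qquad g_i(x)=\E\,s_i(x^i_Z).
\]
Rotation invariance gives $\int\chi_i\,d\sigma=u_i$. Since $d(x,x^i_Z)\le\pi\tau|Z|$, we have $|g_i-s_i|\le Ct$.

We have $\Theta_i(-s,-s)\ge ce^{-Cs^2}$ for $s\ge0$. So we can fix $c_*\in(0,1)$ and $R_*>0$ such that, for each $i$,
\begin{equation}\label{eq:remote}
\PP(\pi|Z|\ge R)\le\Theta_i(-c_*R-1,-c_*R-1)\qquad\text{for }R\ge R_*.
\end{equation}
Call $x$ \emph{remote} from $A_i$ if $d_i(x)\ge R_*\tau$ and $\min_{j\neq i}a_{ij}(x)\ge-c_*d_i(x)$. Set $\hat a_{ij}=-c_*d_i$ at remote points and $\hat a_{ij}=a_{ij}$ elsewhere, so that $\hat a_{ij}\le a_{ij}$. With a large constant $C_0$ chosen below, define
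\[
b_{ij}=\max\{g_i,\ \hat a_{ij}-C_0t^2\},\qquad
A_i(w)=\big\{x:\ d_i(x)\le\sqrt t,\ \ b_{ij}(x)\ge-ty_{ij}(w)\text{ for }j\ne i\big\}.
\]

\textit{Separation.} Let $x\in A_i(w)$, $x'\in A_j(w)$ and $\ell=d(x,x')$. Then $\ell\ge r_{ij}-2\sqrt t$. If $\ell>r_{ij}+2\sqrt t$, then $\ell\ge\tilde r_{ij}(w)$ for small $t$. So assume that $|\ell-r_{ij}|\le2\sqrt t$. We apply \eqref{eq:sd} to the two points perturbed by the same $Z$, and take expectations. By \eqref{eq:angle} with $q=n+1$,
\begin{equation}\label{eq:gg}
g_i(x)+g_j(x')\le\ell-r_{ij}+N\beta_{ij}t^2+Ct^{5/2}.
\end{equation}
Lemma~\ref{lem:depth} gives $a_{ji}(x')\le-s_i(x')-r_{ij}$, and therefore
\[
g_i(x)+a_{ji}(x')\le\E\,d(x^i_Z,x')-r_{ij}\le\ell-r_{ij}+Ct^2.
\]
The symmetric bound holds too, and so does \eqref{eq:pair}. Hence, if $C_0$ is large enough, $b_{ij}(x)+b_{ji}(x')$ is at most the right side of \eqref{eq:gg}. It is also at least $-t(y_{ij}+y_{ji})$. Thus $\ell\ge\tilde r_{ij}(w)$.

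\textit{Proof of (a) and (b).} On $A_i$ we have $b_{ij}\ge s_i-Ct$. Outside $A_i$, the definition of $\hat a_{ij}$ gives $\min_jb_{ij}\le-c_*d_i+Ct$. So $A_i(w)$ and $A_i$ differ only where $|s_i|\le Ct(1+|w|)$, and Lemma~\ref{lem:layer} gives (a).

Let $p$ be regular of type $j$, and fix $\zeta$. By \eqref{eq:reg}, the point $x=p_{t\zeta}$ is not remote for small $t$. Split $Z$ into its component $Z_0$ along $x$, its component $Z_1$ along the normal geodesic, and the remainder $Z_\perp$. In the coordinates of \eqref{eq:alex}, the point $x^i_Z$ is
\[
\big(\tau Z_\perp+O(t^2),\ \ t\zeta+\tau Z_1(1-\tau Z_0)+O(t^3)\big).
\]
Hence
\begin{equation}\label{eq:noise}
s_i(x^i_Z)=t\zeta+\tau Z_1-\tau^2\big(Z_0Z_1+Q(Z_\perp)\big)+o(t^2).
\end{equation}
The error is $o(t^2)$ uniformly for bounded $Z$, and it is at most $C(p,\zeta)t^2(1+|Z|^2)$ for all $Z$. So $g_i(x)=t\zeta-\tau^2\operatorname{tr}Q+o(t^2)$. In particular, $b_{ij}(x)/t\to\zeta$, while $b_{ik}(x)$ is bounded below by a positive number. Lemma~\ref{lem:layer}, applied to $\one_{A_i(w)}-\one_{A_i}$, and \eqref{eq:P} now give (b).

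\textit{Proof of (c).} Write $b_i=(b_{ij},b_{ik})$. For an unconditioned Gaussian $w$, a point $x$ with $d_i(x)\le\sqrt t$ belongs to $A_i(w)$ with probability $\Theta_i(b_i(x)/\tau)$. Where $d_i>\sqrt t$, the function $\chi_i$ is smaller than any power of $t$. It therefore suffices to show that $t^{-1}\int\psi_t\,d\sigma\to0$, where
\[
\psi_t=t^{-1}\big(\chi_i-\Theta_i(b_i/\tau)\big)_+\,\one\{d_i\le\sqrt t\}.
\]
We verify the two hypotheses of Lemma~\ref{lem:layer}, with limit $\psi=0$.

First let $x=p_{t\zeta}$ be as above, and let $\Phi$ be the standard normal distribution function. The conditional mean of $Z_0Z_1+Q(Z_\perp)$ given $Z_1$ is $\operatorname{tr}Q$. By the slab estimate in the proof of Lemma~\ref{lem:slep}, the error in \eqref{eq:noise} changes $\PP(s_i(x_Z^i)\ge0)$ by $o(t)$. Hence
\[
\chi_i(x)=\Phi(\kappa_i\zeta)-\tau\,\Phi'(\kappa_i\zeta)\operatorname{tr}Q+o(t)=\Phi\big(g_i(x)/\tau\big)+o(t).
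\]
On the other hand, $\Theta_i(b_i(x)/\tau)\ge\Phi(g_i(x)/\tau)-\Phi(-b_{ik}(x)/\tau)$, and the last term is $o(t)$. Thus $\psi_t(p_{t\zeta})\to0$.

It remains to bound $\psi_t$ everywhere, including near the corners. If $x$ is remote, then $\psi_t(x)=0$ for small $t$, by \eqref{eq:remote} with $R=d_i(x)/\tau$. Suppose that $x$ is not remote and $d_i(x)\le\sqrt t$. For $j\ne i$, let $\xi_j$ attain the minimum in \eqref{eq:a}, and put $\alpha_j=(a_{ij}(x)-C_0t^2)/\tau$. If $x^i_Z\in A_i$, the first term of \eqref{eq:a} gives
\[
\rho-a_{ij}(x)\le d(x^i_Z,\exp_x\rho\xi_j)\le\rho-\tau\ip{Z}{\xi_j}+C\tau^2|Z|^2.
\]
The second inequality is Taylor's formula when $\tau|Z|$ is small, and otherwise it holds for large $C$. Thus $\ip{Z}{\xi_j}\le\alpha_j+Ct(1+|Z|^2)$ for both indices $j\ne i$.

By the second term of \eqref{eq:a}, the point $\exp_xr_{ij}\xi_j$ is within $\varepsilon_j=8(a_{ij}(x)+2d_i(x))$ of $A_j$. So the points $\exp_xr_{ij}\xi_j$ and $\exp_xr_{ik}\xi_k$ are at distance at least $r_{jk}-\varepsilon_j-\varepsilon_k$. We compare with the triangle $e_1e_2e_3$ by the spherical law of cosines, and obtain
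\[
\ip{\xi_j}{\xi_k}\le\varrho_i+\frac{\varepsilon_j+\varepsilon_k}{\sin r_{ij}\sin r_{ik}}\le\varrho_i+C\big(t+d_i(x)\big)\big(1+|\alpha_j|+|\alpha_k|\big).
\]
Lemma~\ref{lem:slep} applies with $\eta=C(t+d_i(x))$. Since $\alpha\le b_i(x)/\tau$, it gives
\[
\chi_i(x)-\Theta_i(b_i(x)/\tau)\le C\big(t+d_i(x)\big)e^{-c|\alpha_*|}.
\]
Finally, $|\alpha_*|\ge c|s_i(x)|/t-C$. On $A_i$ this follows from $a_{ij}\ge s_i/8$, and outside $A_i$ it holds because $x$ is not remote. Therefore $\psi_t\le Ce^{-c|s_i|/t}$, and Lemma~\ref{lem:layer} gives (c). \hfill$\square$

\section{Proof of Theorem \ref{thm:fair}}\label{app:fair}
If $x\in\mathcal R_i(f)$ and $x'\in\mathcal R_j(f)$ with $i\ne j$, their perturbation balls are disjoint. So their distance exceeds $\epsilon_i+\epsilon_j$, and the sets $A_i=G^{-1}(\mathcal R_i(f))$ are $r$-separated. Since $\pi_i\acc_i(f)\le\sigma(A_i)$, Theorem~\ref{thm:main} gives \eqref{eq:region}.

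In the notation of Appendix~\ref{app:main}, $a^*=\max_\lambda h(\lambda,r)/(\lambda\cdot\pi)$. Multiplying \eqref{eq:region} by $\lambda_i=\kappa_i^{n-1}$ and summing, we get
\[
\sum_i\lambda_i\pi_i\,\acc_i(f)\le h(\lambda,r)\le a^*\sum_i\lambda_i\pi_i .
\]
This proves \eqref{eq:fair}, which is trivial if some accuracy is zero. It also shows that if all accuracies are at least $a^*$, then they all equal $a^*$.

For sharpness, choose a subset of the interior of $D_i(\kappa)$ of measure $\pi_ia_i$, and label it $i$. Label the rest of the sphere so that the priors are $\pi$, which is possible because $a_i\le1$. The open $\epsilon_i$-neighborhoods of the sets $D_i(\kappa)$ are disjoint. A classifier that predicts $i$ on the $i$th neighborhood has $\acc_i(f)\ge a_i$. At a maximizer of $h/(\lambda\cdot\pi)$ we have $\Psi=a^*\pi$, and $a^*=\sum_i\Psi_i\le1$. So $a=a^*\one$ is attained. \hfill$\square$

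\section{Proofs of Corollaries \ref{cor:euclid} and \ref{cor:bubble}}\label{app:cor}
By \eqref{eq:D} and the triangle inequality,
\begin{equation}\label{eq:small}
(\kappa_i-\kappa_j)|x-e_i|\le2\kappa_j|e_i-e_j|\qquad\text{for }x\in D_i(\kappa).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Let $W=(A_1+r_{13}B)\cup(A_2+r_{23}B)$. Fix $o\in\Sn$, identify its tangent space with $\R^n$, and let $\phi_t(x)=\exp_o(tx)$. On bounded sets, $\phi_t$ multiplies distances by $t(1+O(t^2))$. So for small $t$, the sets $\phi_t(A_1)$, $\phi_t(A_2)$ and $\Sn\setminus\phi_t(W)$ keep the pairwise distances of the points $\phi_t((1-t)e_i)$. Theorem~\ref{thm:main} gives sets $D^t_i$ of at least the same measures, with weights $\kappa^t$ that we normalize by $\kappa^t_3=1$.

Let $i\in\{1,2\}$. Since $\sigma(D^t_i)\ge ct^n$, inequality \eqref{eq:small} shows that $\kappa^t_i$ is bounded. If $\kappa_i^t$ had a limit point at most $1$, the complement of $D_3^t$, pulled back by $\phi_t$, would contain a half-space in the limit. This is impossible, because that complement has measure $O(t^n)$.

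Along a subsequence, therefore, $\kappa^t\to\kappa$ with $\kappa_1,\kappa_2>1$. The sets $D^t_1$, $D^t_2$ and $\Sn\setminus D^t_3$ then lie within distance $O(t)$ of $o$. In the coordinates $\phi_t$, their defining inequalities converge to those of \eqref{eq:D} in $\R^n$. The volume inequalities and the separation pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bubble}]
Let $\Omega$ be the partition, and let $P$ be its normalized interface area. The sets $\{x\in\Omega_i:d(x,\Omega_j)\ge t\text{ for all }j>i\}$ are $t\one$-separated, and their union has measure $1-tP+o(t)$. Theorem~\ref{thm:main} gives sets $D^t_i$ with $\sigma(D_i^t)\to\sigma(\Omega_i)$, such that the complement of their union has measure at most $tP+o(t)$.

Normalize $\max_i\kappa_i=1$. By \eqref{eq:small}, $\kappa_i-\kappa_j=O(t)$. Moreover, $|c_i-c_j|^2=(\kappa_i-\kappa_j)^2+\kappa_i\kappa_j|e_i-e_j|^2$. So, along a subsequence,
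\[
t^{-1}\ip{x-e_i}{c_i-c_j}\to\ip{x}{\gamma_i-\gamma_j}-(k_i-k_j),\qquad|\gamma_i-\gamma_j|^2=1+(k_i-k_j)^2.
\]
The sets $D_i^t$ thus converge to a standard double bubble with the measures of $\Omega$. Let $P^*$ be its normalized interface area. Near each point of an interface away from the triple junction, the complement of $\bigcup_iD_i^t$ contains a band of width $t$ that converges to this interface. Hence this complement has measure at least $tP^*-o(t)$, and $P^*\le P$.
\end{proof}

\end{document}
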